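# Sharp Worst-Case Complexity of the Best-Tuned Derivative-Free MLSCD Method for Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim et al. (Filomat, 36(6), 2011–2024) proved that the derivative-free MLSCD method converges globally on Lipschitz monotone equations with convex constraints. We determine how far this result can be improved. Let $L$ be the Lipschitz constant, $R$ the initial distance to a solution and $\varepsilon$ the residual tolerance. We fix the backtracking factor and choose the other two line search parameters optimally. For sufficiently small $\varepsilon/R$, the worst-case number of iterations in exact arithmetic is then of order $\max\{L^2,L^{4/3}\}R^2/\varepsilon^2$. The lower bound is attained on the nonnegative orthant of $\mathbf R^6$. If the conjugate gradient term is deleted, or the original MLSCD direction is restored, the order is $L^2R^2/\varepsilon^2$. Thus, for $L<1$, the conjugate gradient term costs a factor of order $L^{-2/3}$, and no choice of these two parameters removes it.

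*2020 Mathematics Subject Classification.* 90C30, 65K05, 90C60.

*Keywords.* Monotone equations, Conjugate gradient method, Projection method, Iteration complexity, Lower bound.

## 1. Introduction

Let $E\subset\mathbf R^n$ be a nonempty closed convex set and let $G:\mathbf R^n\to\mathbf R^n$ be monotone and Lipschitz continuous. We consider the problem

$$G(w)=0,\qquad w\in E. \tag{1}$$

Equations on the nonnegative orthant arise, for instance, from $\ell_1$-regularized least squares [3]. A popular way to solve (1) is to combine a gradient-like direction with the hyperplane projection step of Solodov and Svaiter [2]; see [4–6].

Ibrahim et al. [1] built such a method, called DF-MLSCD, from the hybrid Liu–Storey/conjugate descent direction of Stanimirović et al. [7]. In doing so they replaced the previous direction $d_{k-1}$ by the previous trial step $s_{k-1}=\alpha_{k-1}d_{k-1}$. Since $s_k\to0$, this keeps the directions bounded, and they concluded that $\liminf_k\|G(w_k)\|=0$. They gave no rate.

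For related methods, residual bounds of order $\varepsilon^{-2}$ are well known [8]. They are tight for the proximal point method [9] and the extragradient method [10]. Those lower bounds use slow rotations and do not measure the effect of a conjugate gradient term. In smooth strongly convex minimization, computer-assisted examples show that nonlinear conjugate gradient methods can do worse than steepest descent [14]. We are not aware of a published sharp complexity result for DF-MLSCD.

### 1.1. Formulation of the result

DF-MLSCD has an initial trial step $\kappa>0$, a line search constant $\gamma>0$ and a backtracking factor $\xi\in(0,1)$. Fix $L,R,\varepsilon$ and $\xi$. Let $\mathcal N(\kappa,\gamma)$ be the supremum of the number of iterations completed with tolerance $\varepsilon$, over all problems (1) with an $L$-Lipschitz monotone map and all initial points in $E$ within distance $R$ of a solution. We prove that

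$$c(\xi)\max\{L^2,L^{4/3}\}\frac{R^2}{\varepsilon^2}\ \le\ \inf_{\kappa,\gamma>0}\mathcal N(\kappa,\gamma)\ \le\ C(\xi)\max\{L^2,L^{4/3}\}\frac{R^2}{\varepsilon^2} \tag{2}$$

whenever $\varepsilon/R$ is below a threshold that depends only on $L$ and $\xi$. The parameters $\kappa$ and $\gamma$ may depend on $L$, $R$ and $\varepsilon$. With $d_{k-1}$ in place of $s_{k-1}$, the term $L^{4/3}$ disappears.

The exponent has a simple explanation. After $G$ is normalized to be $1$-Lipschitz, the previous direction enters with the factor $\delta\alpha/L$, where $\delta$ is the conjugate gradient parameter and $\alpha$ the step-length. A short step makes the Liu–Storey parameter small, which is the self-restarting effect known from [11, 12]. We show that, on average, $\delta$ is at most of the order of the *squared* relative step. A poor direction can therefore persist only if $\alpha^3\gtrsim L$. Conversely, we construct a problem on which the search direction freezes with $\alpha\approx L^{1/3}$. Progress per iteration is proportional to $\alpha^2$, which gives the factor $L^{-2/3}$.

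The construction borrows three general ideas. Prescribing the iterates before the problem goes back at least to Powell [13]. Self-similar orbits appear in Dai's example for BFGS [17]. Extending cocoercive data by Kirszbraun's theorem is standard in operator interpolation [15, 16].

Section 2 recalls the algorithm. Section 3 proves the upper bound in (2), and also a smaller upper bound for unconstrained problems. Section 4 proves the lower bound.

**Notation.** The norm is Euclidean, $P_E$ is the projection onto $E$, and $r^+=\max\{r,0\}$. We identify $\mathbf C$ with $\mathbf R^2$. Arithmetic is exact throughout.

## 2. Algorithm

We include a weight $\theta>0$ in the conjugate gradient term. DF-MLSCD is the case $\theta=1$. The numbers $\kappa\xi^i$, $i=0,1,2,\dots$, are called *grid points*.

**Algorithm 2.1.**

**Input.** A point $w_0\in E$, numbers $\varepsilon,\kappa,\gamma,\theta>0$ and $\xi\in(0,1)$. Set $k=0$.

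**Step 0.** Let $g_k=G(w_k)$, and stop if $\|g_k\|\le\varepsilon$. Set $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\theta\delta_kQ_ks_{k-1},\qquad Q_k=I-\frac{g_kg_k^T}{\|g_k\|^2}, \tag{3}$$

where $y_{k-1}=g_k-g_{k-1}$ and

$$\delta_k=\max\left\{0,\min\left\{\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}},\ \frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}\right\}\right\}.$$

**Step 1.** Let $\alpha_k$ be the largest grid point $\alpha$ such that

$$-G(w_k+\alpha d_k)^Td_k\ge\gamma\alpha\|d_k\|^2. \tag{4}$$

**Step 2.** Set $s_k=\alpha_kd_k$, $z_k=w_k+s_k$ and $v_k=G(z_k)$. Stop if $z_k\in E$ and $\|v_k\|\le\varepsilon$.

**Step 3.** Set

$$w_{k+1}=P_E[w_k-\varrho_kv_k],\qquad \varrho_k=-\frac{v_k^Ts_k}{\|v_k\|^2}. \tag{5}$$

This completes iteration $k$. Increase $k$ by one and go to Step 0.

We compare DF-MLSCD with two variants. The *memoryless variant* uses $d_k=-g_k$. The *original variant* uses the direction $d_k=-g_k+\delta_kQ_kd_{k-1}$ of [7].

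**Lemma 2.2.** *The following statements hold.*

(i) *For Algorithm 2.1 and both variants, $g_k^Td_k=-\|g_k\|^2$.*

(ii) *Let $\sigma>0$. DF-MLSCD applied to $\sigma G$ with parameters $(\varepsilon,\kappa,\gamma)$ has the same iterates as Algorithm 2.1 applied to $G$ with parameters $(\varepsilon/\sigma,\kappa\sigma,\gamma/\sigma)$ and $\theta=1/\sigma$. Each variant is transformed into itself by this change of parameters.*

(iii) *Replacing $(G,E,w_0,\varepsilon)$ by $(\sigma G(\cdot/\sigma),\sigma E,\sigma w_0,\sigma\varepsilon)$ multiplies all iterates by $\sigma$. It changes neither the Lipschitz constant nor the number of iterations.*

*Proof.* Part (i) follows from $Q_kg_k=0$. In (ii), divide the residuals and directions by $\sigma$ and multiply the step-lengths by $\sigma$. This leaves $s_k$, $\delta_k$ and $\varrho_kv_k$ unchanged, and (3) and (4) take the stated form. In (iii), all vectors are multiplied by $\sigma$, while $\alpha_k$, $\delta_k$ and $\varrho_k$ are unchanged. □

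## 3. Convergence Analysis

**Assumption 3.1.** The map $G$ is monotone and $L$-Lipschitz on $\mathbf R^n$, and (1) has a solution $w_*$ with $\|w_0-w_*\|\le R$.

Suppose that iterations $0,\dots,N-1$ are completed, and put

$$t_k=\frac{\|d_k\|}{\|g_k\|},\qquad \tau_k=\frac{\|d_k+g_k\|}{\|g_k\|}=\sqrt{t_k^2-1},\qquad \ell_k=\varrho_k\|v_k\|.$$

The first lemma collects standard facts. It also holds for both variants.

**Lemma 3.2.** *Let Assumption 3.1 hold with $L=1$.*

(i) *We have $\gamma\alpha_kt_k^2\le1$, and every $\alpha>0$ with $(1+\gamma)\alpha t_k^2\le1$ satisfies (4).*

(ii) *We have $\sum_{k<N}\ell_k^2\le R^2$, $\|g_k\|\le R$ and $\|y_k\|\le\ell_k\le\|s_k\|$.*

(iii) *If $\gamma=1$ and $\kappa\ge1$, then $\ell_k\ge\xi^2\|g_k\|/(8t_k^2)$.*

*Proof.* Monotonicity, Lipschitz continuity and Lemma 2.2(i) give

$$\|g_k\|^2-\alpha\|d_k\|^2\le-G(w_k+\alpha d_k)^Td_k\le\|g_k\|^2,$$

which proves (i). Since $v_k^T(z_k-w_*)\ge0$ and $P_E$ is nonexpansive,

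$$\|w_{k+1}-w_*\|^2\le\|w_k-w_*\|^2-\ell_k^2,\qquad \|w_{k+1}-w_k\|\le\ell_k\le\|s_k\|.$$

This proves (ii). In case (iii), part (i) gives $\xi/(2t_k^2)\le\alpha_k\le1/t_k^2$. Hence $\|v_k\|\le\|g_k\|+\|s_k\|\le2\|g_k\|$, and (4) yields $\ell_k\ge\|s_k\|^2/\|v_k\|\ge\xi^2\|g_k\|/(8t_k^2)$. □

The next lemma shows that the Liu–Storey numerators are summable, like the squared steps.

**Lemma 3.3.** *Let Assumption 3.1 hold with $L=1$, and let $\gamma=1$ and $\kappa\ge1$. Then $\mu_k=g_{k+1}^Ty_k$ satisfies*

$$\sum_{k=0}^{N-2}\mu_k^+\le 9\xi^{-2}R^2.$$

*Proof.* Summing the identity $2\mu_k=\|g_{k+1}\|^2-\|g_k\|^2+\|y_k\|^2$ and using Lemma 3.2(ii), we get $\sum_{k\le N-2}\mu_k\le R^2$.

If $\mu_k<0$, then $\delta_{k+1}=0$ and $t_{k+1}=1$. By Lemma 3.2(iii),

$$-\mu_k\le\|g_{k+1}\|\,\|y_k\|\le8\xi^{-2}\ell_{k+1}\ell_k.$$

The negative terms therefore have total size at most $8\xi^{-2}R^2$. □

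**Theorem 3.4.** *Let Assumption 3.1 hold, and take $\gamma=L$ and $\kappa\ge1/L$. Then DF-MLSCD completes at most*

$$2100\,\xi^{-4}\max\{L^2,L^{4/3}\}R^2/\varepsilon^2$$

*iterations. Each of the two variants completes at most $256\,\xi^{-4}L^2R^2/\varepsilon^2$ iterations.*

*Proof.* Apply Lemma 2.2(ii) with $\sigma=L$. The map becomes $1$-Lipschitz, the tolerance becomes $\varepsilon/L$, and $\theta=1/L$. Put $S=(LR/\varepsilon)^2$. We may assume $N\ge1$, so that $S>1$. Lemma 3.2 gives

$$\sum_{k<N}t_k^{-4}\le64\xi^{-4}S. \tag{6}$$

Since $\delta_{k+1}\le\mu_k^+/\|g_k\|^2$ and $\|s_k\|\le\|g_k\|/t_k$, equation (3) gives $t_k\tau_{k+1}\le\theta\mu_k^+/(\|g_k\|\|g_{k+1}\|)$. By Lemma 3.3,

$$\sum_{k\le N-2}t_k\tau_{k+1}\le9\xi^{-2}\theta S. \tag{7}$$

Let $T=2\max\{1,\theta^{1/6}\}$. By (6), at most $128\xi^{-4}T^4S$ indices $k\le N-2$ satisfy $\min\{t_k,t_{k+1}\}\le T$. Each remaining index satisfies $t_k\tau_{k+1}\ge T^2/2$, so by (7) there are at most $18\xi^{-2}\theta S/T^2$ of them. Hence $N\le2100\,\xi^{-4}\max\{1,\theta^{2/3}\}S$.

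For the memoryless variant, $t_k=1$. For the original variant,

$$\tau_{k+1}\le\frac{\|y_k\|\|d_k\|}{\|g_k\|^2}\le\alpha_kt_k^2\le1.$$

In both cases $t_k^2\le2$, and (6) gives the claim. □

Without constraints, a different tuning does better. A matching lower bound must therefore use the set $E$.

**Proposition 3.5.** *Let Assumption 3.1 hold with $E=\mathbf R^n$ and $L\le1$. With $\gamma=L$ and $\kappa=L^{-3/4}/4$, DF-MLSCD completes at most $144L^{3/2}R^2/\varepsilon^2$ iterations.*

*Proof.* After the same normalization, $\gamma=1$ and $\kappa=\theta^{-1/4}/4\le1/4$. We show by induction that $\tau_k\le\kappa$. This holds for $k=0$. If it holds for $k$, Lemma 3.2 gives $\alpha_k=\kappa$ and $\|y_k\|\le\|s_k\|\le2\kappa\|g_k\|$. Consequently,

$$\|g_{k+1}\|\ge\tfrac12\|g_k\|,\qquad \|s_k+\kappa v_k\|\le3\kappa^2\|g_k\|,\qquad \|s_k+\kappa g_{k+1}\|\le3\kappa^2\|g_k\|.$$

The number $\varrho_k$ minimizes $\|s_k+\varrho v_k\|$, so $\|w_{k+1}-z_k\|\le3\kappa^2\|g_k\|$. Since $w_{k+1}-w_k=-\varrho_kv_k$, monotonicity gives $v_k^Ty_k\le0$. Therefore

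$$g_{k+1}^Ty_k\le(g_{k+1}-v_k)^Ty_k\le6\kappa^3\|g_k\|^2.$$

Also $\|Q_{k+1}s_k\|\le3\kappa^2\|g_k\|$. Thus $\tau_{k+1}\le36\theta\kappa^5\le\kappa$, which closes the induction.

Finally, $\ell_k\ge\kappa(1-\kappa t_k^2)\|g_k\|/(1+2\kappa)\ge\kappa\|g_k\|/3$. Lemma 3.2(ii) gives $N\le9\kappa^{-2}(LR/\varepsilon)^2$, as claimed. □

## 4. Worst-Case Examples

In this section we study Algorithm 2.1 with tolerance $1/5$ and arbitrary $\theta,\kappa,\gamma$. We write

$$\bar\kappa=\min\{1,\kappa,1/\gamma\}.$$

### 4.1. Examples in the plane

**Lemma 4.1.** *Let $0<\omega\le1/2$. There is a $2$-Lipschitz monotone linear map on which Algorithm 2.1, with $E=\mathbf R^2_+$ and $w_0=(1/\omega,0)$, completes at least $1/(2\bar\kappa^2\omega^2)$ iterations. The same holds for both variants.*

*Proof.* In both examples below, induction shows that $w_k=(X_k,0)$ with $X_k>0$, and that all $g_k$ are parallel. Hence $d_k=-g_k$ and $z_k\notin E$.

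If $\bar\kappa<1$, take $G(X,Y)=\omega(-Y,X)$. Then $\alpha_k\le\bar\kappa$, $v_k=\omega X_k(\alpha_k\omega,1)$ and $\varrho_k\le\alpha_k$. Thus $X_{k+1}=(1-\varrho_k\alpha_k\omega^2)X_k$.

If $\bar\kappa=1$, take $G(X,Y)=(\omega X+Y)(\omega,1)$. Then (4) forces $\alpha_k<1$, and $w_k-\varrho_kv_k=z_k$. Thus $X_{k+1}=(1-\alpha_k\omega^2)X_k$.

In either case $\|g_k\|\ge\omega X_k\ge(1-\bar\kappa^2\omega^2)^k\ge1/2$ for $k\le1/(2\bar\kappa^2\omega^2)$. □

### 4.2. An example with a frozen search direction

Lemma 4.1 suffices when $\bar\kappa$ is at most of order $\theta^{-1/3}$. For larger $\bar\kappa$, the conjugate gradient term itself must force short steps. The next lemma shows how to steer the direction through the norm of the residual.

**Lemma 4.2.** *For $j=k-1,k$, let $g_j=r_j\hat g_j$ and $d_j=r_j\hat d_j$, where $r_j>0$, $\|\hat g_j\|=1$ and $\hat g_j^T\hat d_j=-1$. Suppose that $c_k:=\hat g_k^T\hat g_{k-1}\ge0$ and that $Q_k\hat d_k=\nu_kQ_k\hat d_{k-1}$ with $\nu_k>0$. If*

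$$\frac{r_k}{r_{k-1}}=c_k+\frac{\nu_k}{\theta\alpha_{k-1}}, \tag{8}$$

*then (3) holds.*

*Proof.* Put $q=r_k/r_{k-1}$. The two quotients defining $\delta_k$ are $q(q-c_k)$ and $q^2$. Hence $\delta_k=q(q-c_k)=q\nu_k/(\theta\alpha_{k-1})$, and

$$\theta\delta_kQ_ks_{k-1}=r_k\nu_kQ_k\hat d_{k-1}=Q_kd_k=d_k+g_k.\qquad\square$$

**Lemma 4.3.** *Let $\beta>0$, and let $(p_i,f_i)$ be a family of pairs in $\mathbf R^n\times\mathbf R^n$ such that*

$$(f_i-f_j)^T(p_i-p_j)\ge\beta\|f_i-f_j\|^2\quad\text{for all }i,j.$$

*Then there is a monotone $\beta^{-1}$-Lipschitz map $F$ on $\mathbf R^n$ with $F(p_i)=f_i$.*

*Proof.* The map $p_i\mapsto p_i-2\beta f_i$ is well defined and nonexpansive. By Kirszbraun's theorem [16], it has a nonexpansive extension $U:\mathbf R^n\to\mathbf R^n$. Take $F=(I-U)/(2\beta)$. □

**Proposition 4.4.** *For every $\xi\in(0,1)$ there are constants $M\ge1$, $\Lambda\ge2$ and $c>0$ with the following property. Suppose that $\theta\bar\kappa^3\ge M$, and let $\omega>0$ be below a threshold depending only on $\theta$ and $\xi$. Then there are a $\Lambda$-Lipschitz monotone map with a zero in $E=\mathbf R_+^6$, and an initial point in $E$ within distance $2/\omega$ of that zero, for which Algorithm 2.1 completes at least $c\,\theta^{2/3}\omega^{-2}$ iterations.*

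*Proof.* We first find a slow orbit of a linear map, indexed by $k\ge0$. We then continue it backwards to an index at which $d_k=-g_k$, as the initialization requires. Finally we construct one monotone map that produces the whole sequence.

Choose $\eta>0$ sufficiently small in terms of $\xi$. Put $B=20(1-\sqrt\xi)^{-2}\eta^{-2}$, and then choose $M\ge B$ sufficiently large in terms of $\xi$ and $\eta$. Note that $\theta\ge M$. Constants in $O(\cdot)$ are absolute. Constants in $O_\theta(\cdot)$, and all smallness conditions on $\omega$, depend only on $\theta$ and $\xi$.

Write $w=(x,a,X)\in\mathbf C\times\mathbf R^3\times\mathbf R$, and identify $a\in\mathbf R^3$ with $(0,a,0)$. Until the last step, the feasible set is $E'=\mathbf C\times\mathbf R_+^3\times\mathbf R$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbf R^3$. Choose an orthonormal basis $u_1,u_2,u_3$ with

$$u_1=\frac{e_1+e_2+e_3}{\sqrt3},\qquad e_1=\frac{u_1+u_2+u_3}{\sqrt3}.$$

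The unit vector $m=(u_2-u_1)/\sqrt2$ is orthogonal to $e_1$ and $u_3$. We use the projections

$$\Pi(x,a,X)=\big(x,(e_1^Ta)e_1,X\big),\qquad \pi(x,a,X)=(x,a,0).$$

**Step 1: the slow orbit.** Let $\alpha$ be the smallest grid point that is at least $(B/\theta)^{1/3}$. It exists because $\kappa\ge(M/\theta)^{1/3}$, and

$$(B/\theta)^{1/3}\le\alpha<\xi^{-1}(B/\theta)^{1/3}\le\xi^{-1}(B/M)^{1/3}\bar\kappa. \tag{9}$$

Define $t>0$ by

$$\alpha t^2(\gamma+\tfrac12)=\sqrt\xi. \tag{10}$$

Then $2\sqrt\xi\,\bar\kappa/(3\alpha)\le t^2\le2/\alpha$. For large $M$ we therefore have

$$1/t\le\eta,\qquad \alpha t\le\xi\eta/10,\qquad t\le\sqrt2\,\theta^{1/6}. \tag{11}$$

Set

$$b=\sqrt{\frac{1-t^{-2}}2},\qquad h=bu_1+\frac{u_2}{t},\qquad \bar v=h-\frac{\alpha t}{2}(u_2-u_1),$$

$$\varrho=\frac{\alpha(1-\alpha t^2/2)}{b^2+\|\bar v\|^2+\omega^2\alpha^2},\qquad q=1-\varrho\alpha\omega^2.$$

We have $b^2+\|h\|^2=1$. Both $h$ and $\bar v$ equal $u_1/\sqrt2+O(\eta)$, so their coordinates are positive. Moreover, $(1-\sqrt\xi)\alpha/2\le\varrho\le2\alpha$.

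Since $\theta\alpha\ge B$, we can define $\varphi\in(0,\pi/2)$ and $\lambda\in\mathbf C$ by

$$b^2(1-\cos\varphi)=\frac1{\theta\alpha}+1-q,\qquad 1-\varrho\lambda=qe^{-i\varphi}. \tag{12}$$

Then $\operatorname{Re}\lambda>0$ and $\varrho^2|\lambda|^2=(1-q)^2+2q(1-\cos\varphi)$. For small $\omega$, this and the choice of $B$ give

$$\frac1{\theta\alpha}\le\varrho^2|\lambda|^2\le\frac5{\theta\alpha},\qquad |\lambda|\le\eta. \tag{13}$$

Define

$$A(x,a,X)=\big(\lambda x,\ (m^Ta)m+\omega Xh,\ -\omega h^Ta\big).$$

Then $\|A\|\le2$ and $w^TAw=\operatorname{Re}\lambda\,|x|^2+(m^Ta)^2\in[0,\|w\|^2]$, so $A$ is monotone. For $k\ge0$, put $\alpha_k=\alpha$ and

$$\begin{aligned}
w_k&=q^k\big(be^{-ik\varphi}/\lambda,\ 0,\ 1/\omega\big), & d_k&=-q^ktu_2,\\
g_k&=q^k\big(be^{-ik\varphi},\ h,\ 0\big), & v_k&=q^k\big(be^{-ik\varphi},\ \bar v,\ \omega\alpha\big).
\end{aligned} \tag{14}$$

Direct substitution gives $g_k=Aw_k$, $v_k=A(w_k+\alpha d_k)$, $\|g_k\|=q^k$, $g_k^Td_k=-\|g_k\|^2$ and $\varrho_k=\varrho$. Since $\bar v$ has positive coordinates, $P_{E'}[w_k-\varrho v_k]=w_{k+1}$.

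By (12), the cosine of the angle between consecutive residuals is $q-1/(\theta\alpha)>0$. Lemma 4.2 with $\nu_k=1$ shows that (3) holds for $k\ge1$.

For an affine map with linear part $A$, condition (4) for a trial step $\alpha'$ reads

$$\alpha'\big(\hat d_k^TA\hat d_k+\gamma\|\hat d_k\|^2\big)\le1,\qquad \hat d_k=d_k/\|g_k\|. \tag{15}$$

By (10), $\alpha$ is the largest grid point satisfying (15).

**Step 2: backward continuation.** Let $K=\lceil6\sqrt{\theta\alpha}\,\rceil$. For $-K-2\le k<0$, we will prescribe $\hat g_k$, $\hat d_k$ and $\alpha_k$ so that Lemma 4.2 applies to each consecutive pair. Starting from $r_0=1$, equation (8) then determines $r_k$, and hence $g_k$ and $d_k$. We define $\varrho_k$ as in (5), and

$$v_k=g_k+\alpha_kAd_k,\qquad w_k=w_{k+1}+\varrho_k\Pi v_k. \tag{16}$$

For all $k$, put $z_k=w_k+\alpha_kd_k$ and $f_k=g_k-Aw_k$. Thus $v_k=Az_k+f_k$, and $f_k=0$ for $k\ge0$. By (16), the iterates have the form $w_k=(x_k,\zeta_ke_1,X_k)$.

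For $-K\le k<0$, prescribe

$$\hat g_k=\frac{\big(be^{-ik\varphi},\ h+\omega|k|u_3,\ 0\big)}{\sqrt{1+\omega^2k^2}},\qquad \hat d_k=-t\sqrt{1+\omega^2k^2}\,u_2,\qquad \alpha_k=\alpha.$$

For small $\omega$, $\alpha$ is still the largest grid point satisfying (15).

The directions $\hat d_k$ are parallel, so $\nu_k=1+O_\theta(\omega^2)$ for $-K<k\le0$. The vector $u_3$ is orthogonal to all vectors in (14), so the added term changes norms and the relevant inner products only at second order. It follows that

$$c_k=q-\frac1{\theta\alpha}+O_\theta(\omega^2)\quad(-K<k\le0),$$

and that $r_k=1+O_\theta(\omega^2)$ and $\varrho_k=\varrho+O_\theta(\omega^2)$ for $-K\le k<0$.

By (16), $x_k$ differs by $O_\theta(\omega^2)$ from the value that formula (14) gives at the same negative index. Also $\omega X_k=1+O_\theta(\omega^2)$. Since $m^Te_1=0$, we obtain, for $-K\le k<0$,

$$\pi f_k=\omega|k|u_3+O_\theta(\omega^2),\qquad f_k=O_\theta(\omega), \tag{17}$$

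$$\zeta_k-\zeta_{k+1}\ge\frac{\varrho b}{\sqrt3}-O_\theta(\omega)\ge\frac{\varrho b}2,\qquad |x_k-x_{k+1}|=\varrho b+O_\theta(\omega^2). \tag{18}$$

Call $w_k$ and $z_k$ the *data points of index $k$*. We regard the origin as a data point of index $\infty$, with $f_\infty=0$. Consider the convex cone

$$\mathcal C=\{w:\|\pi w\|\le5u_2^Tw\}.$$

It contains $u_2$ and every $(x,\zeta e_1,X)$ with $|x|\le2\zeta$. We claim that

$$w_{-K}-p\in\mathcal C\quad\text{for every data point $p$ of index at least }-K. \tag{19}$$

By (18), $w_k-w_{k+1}\in\mathcal C$ for $-K\le k<0$. This proves (19) for $p=w_{-K},\dots,w_0$. By (13), (18) and the choice of $K$, we have $\zeta_{-K}\ge3b/|\lambda|$. This proves (19) for the later iterates and for the origin. Finally, $w_k-z_k$ is a positive multiple of $u_2$, which covers $p=z_k$.

**Step 3: the first two iterations.** Let $\alpha_c\in(\xi\eta,\eta]$ have the form $\kappa\xi^i$ with $i\in\mathbf Z$, and set

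$$\psi=\min\{\kappa,1/\gamma,\alpha_c\}\ge\xi\eta\bar\kappa.$$

Write $\hat g=\hat g_{-K}$ and $\hat d_{-K}=-\hat g+\tau\hat p$, where $\tau>0$ and $\hat p$ is a unit vector orthogonal to $\hat g$. Then $\tau\le2t$ and $\hat p=-u_2+O(\eta)$. Prescribe

$$\hat g_{-K-j}=\cos(j\psi)\hat g-\sin(j\psi)\hat p\qquad(j=1,2),$$

$$\hat d_{-K-1}=-\hat g_{-K-1}+\eta\,(\sin\psi\,\hat g+\cos\psi\,\hat p),\qquad \hat d_{-K-2}=-\hat g_{-K-2}.$$

Lemma 4.2 applies with $c_{-K-1}=c_{-K}=\cos\psi$ and

$$\nu_{-K-1}=\frac{\eta}{\sin\psi}\le\frac1\psi,\qquad \nu_{-K}=\frac{\tau}{\sin\psi+\eta\cos\psi}\le\frac{4t}{\eta}.$$

In the rest of this step, $k\in\{-K-2,-K-1\}$. Let $\alpha_k$ be the largest grid point that is at most $\alpha_c$ and satisfies (15). Since $1\le\|\hat d_k\|^2\le1+\eta^2$, every $\alpha'\le\psi/2$ satisfies (15), and no $\alpha'>1/\gamma$ does. Hence

$$\xi\psi/2\le\alpha_k\le\psi. \tag{20}$$

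We have $\theta\psi^3\ge(\xi\eta)^3M$ and $\theta\psi^2=\theta^{1/3}(\theta\psi^3)^{2/3}$. Together with (11) and (20), this gives $\nu_{k+1}/(\theta\alpha_k)\le\eta\psi$ for large $M$. By (8), $r_{k+1}/r_k=1+O(\eta\psi)$. Therefore

$$g_k-g_{k+1}=\psi\,(u_2+O(\eta)).$$

Each of $g_k$, $-d_k$ and $v_k$ equals $\hat g+O(\eta)$. So $\varrho_k=\alpha_k(1+O(\eta))$, and

$$w_k-w_{k+1}=\alpha_k(\Pi\hat g+O(\eta)),\qquad z_k-w_k=-\alpha_k(\hat g+O(\eta)). \tag{21}$$

The $a$-component of $w_k-w_{k+1}$ is a multiple of $e_1$, hence orthogonal to $m$. By (13), $A(w_k-w_{k+1})=O(\eta\psi)$, and thus

$$f_k-f_{k+1}=\psi\,(u_2+O(\eta)). \tag{22}$$

**Step 4: interpolation.** We first record some signs. For every $k<0$, the $a$-component of $v_k$ is $u_1/\sqrt2+O(\eta)$, so its coordinates are positive. By (16), $\zeta_k>\zeta_{k+1}\ge0$ and

$$P_{E'}[w_k-\varrho_kv_k]=w_{k+1}.$$

The last coordinate of $v_k$ is $-\omega\alpha_kh^Td_k>0$, so $X_k$ decreases with $k$. The last coordinate of $f_k$ is $\omega\zeta_kh^Te_1$, which is nonincreasing in $k$. The points $w_k$ and $z_k$ have the same last coordinate. Hence, for data points $p,p'$ of indices $k<l$,

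$$(f_k-f_l)^T(p-p')\ge(f_k-f_l)^T\pi(p-p'). \tag{23}$$

We claim that all pairs of data points satisfy

$$(f_k-f_l)^T(p-p')\ge\frac{\xi}{200}\|f_k-f_l\|^2. \tag{24}$$

This is trivial if $k=l$ or $k,l\ge0$. Two cases remain, both with $k<l$.

*Case $-K\le k<0$.* The vector $\pi(p-p')$ is $O_\theta(1)$. Since $u_3\perp u_2$, (18) gives $u_3^T(p-p')\ge\varrho b/4$. By (17) and (23), the left side of (24) is at least $\omega\varrho b/4-O_\theta(\omega^2)$. The right side is $O_\theta(\omega^2)$. So (24) holds for small $\omega$.

*Case $k<-K$.* We have $u_2^T\hat g=O(\eta)$ and $u_2^T\Pi\hat g=1/\sqrt{18}+O(\eta)$. Suppose first that $l<-K$ or $p'=w_{-K}$. Then (20) and (21) give $u_2^T(p-p')\ge\xi\psi/10$ and $\|p-p'\|\le4\psi$. Thus

$$u_2^T(p-p')\ge\frac{\xi}{50}\big(\psi+\|\pi(p-p')\|\big). \tag{25}$$

Adding an element of $\mathcal C$ to $p-p'$ preserves (25). By (19), it therefore holds for every data point $p'$ of index $l>k$.

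By (17) and (22), $f_k-f_l=j\psi(u_2+O(\eta))$ with $j\in\{1,2\}$. Since $\eta$ is small compared with $\xi$, (23) and (25) bound the left side of (24) from below by $j\xi\psi^2/50$. Also $\|f_k-f_l\|^2\le4j\psi^2$. This proves (24).

Lemma 4.3 now gives a monotone $(200/\xi)$-Lipschitz map $F$ with $F(0)=0$ and $F(w_k)=F(z_k)=f_k$ for all $k$.

**Step 5: the line search.** Put $H=\alpha_c/\sqrt{6\xi}$ and

$$W(w)=\Lambda_0\min\{0,\ e_2^Ta+H\}\,e_2,\qquad G=A+F+W,$$

where $\Lambda_0>0$ is chosen below. The map $W$ is monotone and $\Lambda_0$-Lipschitz.

It vanishes at every data point. Indeed, $e_2^Tw_k=0$ for all $k$. For $k\ge-K$, (11) gives $\|z_k-w_k\|\le2\alpha t<H$. For $k<-K$, we have $e_2^Td_k=-1/\sqrt6+O(\eta)$ and $\alpha_k\le\alpha_c$, so $|e_2^Tz_k|<H$. Consequently,

$$G(0)=0,\qquad G(w_k)=g_k,\qquad G(z_k)=v_k.$$

Each $\alpha_k$ satisfies (15), and hence (4). We must show that every larger grid point $\alpha'$ is rejected. Since $F+W$ is monotone,

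$$-G(w_k+\alpha'd_k)^Td_k\le\|g_k\|^2-\alpha'd_k^TAd_k.$$

So $\alpha'$ is rejected whenever it violates (15).

The only other possibility is that $k<-K$ and $\alpha'\ge\alpha_c/\xi$. In that case,

$$e_2^T(w_k+\alpha'd_k)+H\le-\frac{\alpha_c}{\sqrt6}\left(\frac{1-O(\eta)}{\xi}-\frac1{\sqrt\xi}\right)\le-c_*,$$

where $c_*>0$ depends only on $\xi$. Since $A+F$ is monotone,

$$-G(w_k+\alpha'd_k)^Td_k\le\|g_k\|^2-\Lambda_0c_*/3.$$

This is negative for $\Lambda_0=6/c_*$, so $\alpha'$ is rejected again.

We have $d_{-K-2}=-g_{-K-2}$. Algorithm 2.1 started at $w_{-K-2}$ therefore generates exactly the sequence constructed above. The Lipschitz constant of $G$ is at most $\Lambda=2+200/\xi+\Lambda_0$.

**Step 6: the number of iterations.** We have $\|w_{-K-2}\|=1/\omega+O_\theta(1)\le2/\omega$. For $k<0$, both $\|g_k\|$ and $\|v_k\|$ equal $1+O(\eta)$. Since $1-q\le2\alpha^2\omega^2$, they also exceed $1/4$ for $0\le k\le1/(4\alpha^2\omega^2)$. By (9), the algorithm completes at least

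$$\frac1{4\alpha^2\omega^2}\ge\frac{\xi^2}{4B^{2/3}}\,\theta^{2/3}\omega^{-2}$$

iterations.

Finally, $X_k>0$ and the $x_k$ are bounded. Translate the problem in the variable $x$ so that the solution and all iterates have positive $x$-coordinates. Projection onto $\mathbf R_+^6$ then agrees with projection onto $E'$ at every point $w_k-\varrho_kv_k$. We may therefore take $E=\mathbf R_+^6$. □

### 4.3. The sharp complexity

**Theorem 4.5.** *For every $\xi\in(0,1)$ there is $c(\xi)>0$ with the following property. Let $L,R,\varepsilon>0$, with $\varepsilon/R$ below a threshold depending only on $L$ and $\xi$. For every $\kappa,\gamma>0$, there is a problem with $E=\mathbf R_+^6$ satisfying Assumption 3.1 on which DF-MLSCD completes at least*

$$c(\xi)\max\{L^2,L^{4/3}\}R^2/\varepsilon^2$$

*iterations. Hence (2) holds. Under the same conditions, the best-tuned worst-case complexity of each of the two variants is of order $L^2R^2/\varepsilon^2$.*

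*Proof.* Let $M$ and $\Lambda$ be as in Proposition 4.4, and put

$$\sigma=L/\Lambda,\qquad \theta=1/\sigma,\qquad \omega=\frac{10\varepsilon}{\sigma R}.$$

Consider Algorithm 2.1 with tolerance $1/5$, weight $\theta$ and line search parameters $\kappa\sigma$ and $\gamma/\sigma$. Let $\bar\kappa$ refer to these parameters.

If $\theta\bar\kappa^3<M$, then $\bar\kappa^{-2}\ge\max\{1,(\theta/M)^{2/3}\}$, and we use Lemma 4.1 with four zero coordinates added. Otherwise $\theta\ge1$, and we use Proposition 4.4. In both cases we obtain a $\Lambda$-Lipschitz problem with initial distance at most $2/\omega$ on which at least $c'(\xi)\max\{1,\theta^{2/3}\}\omega^{-2}$ iterations are completed.

Rescale space by $R\omega/2$, as in Lemma 2.2(iii). The initial distance is now at most $R$, and the tolerance is $\varepsilon/\sigma$. Multiplying the map by $\sigma$ and applying Lemma 2.2(ii) gives the stated lower bound for DF-MLSCD.

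For the variants, the same rescaling of Lemma 4.1 gives a lower bound of order $L^2R^2/\varepsilon^2$. Theorem 3.4 supplies all the upper bounds. □

**Remark 4.6.** Estimate (2) also holds with the parameter $\delta_k=(g_k^Ty_{k-1})^+/\|g_{k-1}\|^2$. The upper bound never uses the conjugate descent quotient, and that quotient does not affect the directions in any of our examples. The convergence proof in [1] bounds $\delta_k$ by the conjugate descent quotient, but the complexity is determined by the Liu–Storey quotient.

## Conclusion

For a fixed backtracking factor and small tolerance, the best-tuned worst-case complexity of DF-MLSCD on constrained Lipschitz monotone equations is of order $\max\{L^2,L^{4/3}\}R^2/\varepsilon^2$. The loss for $L<1$ comes from replacing $d_{k-1}$ by $s_{k-1}$. It cannot be removed by tuning $\kappa$ and $\gamma$. It is removed by restoring $d_{k-1}$, or by dividing $G$ by $L$.

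The hard problem is a general monotone equation, not an $\ell_1$ problem, and we do not claim that its slow orbit is stable under rounding. For unconstrained problems with $L\le1$, Proposition 3.5 gives the smaller bound $O(L^{3/2}R^2/\varepsilon^2)$. The sharp exponent in that case remains open.
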